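\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{fact}[lemma]{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\Y}{\mathcal Y}
\newcommand{\Op}{\mathrm{Op}}
\newcommand{\Pos}{\mathrm{Pos}}
\newcommand{\Lit}{\mathrm{Lit}}
\newcommand{\rest}{{\upharpoonright}}
\newcommand{\cat}{{}^\frown}

\title{Revision of Theories by Theories under Non-Symmetric Pseudo-Distances\\
Is Not First-Order Axiomatizable in Any Infinite Language}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lehmann, Magidor and Schlechta characterized by postulates the revisions of
theories by theories that come from a symmetric pseudo-distance between
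models. Without symmetry they settled finite languages and left infinite ones
open. We give a negative answer that does not depend on the style of the
postulates. In a propositional language with $\kappa\geq\aleph_0$ variables, no
set of at most $2^\kappa$ postulates characterizes revision by pseudo-distances
with arbitrary totally ordered values. The postulates may alternate quantifiers
freely, quantify over $\kappa$ theories at once, and contain conjunctions and
disjunctions of size $2^\kappa$. In particular, there are two elementarily
equivalent revision operators of which only one is based on a distance. For a
countable language, under the continuum hypothesis or Martin's axiom, being
based on a distance is complete for existential second-order logic, so
universal second-order postulates fail too. The proofs encode infinite games in
revision operators.
\end{abstract}

\section{Introduction}

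\subsection{Overview and related work}

Since Alchourr\'on, G\"ardenfors and Makinson \cite{AGM85}, a method of belief
change has been considered understood once it has a representation theorem: a
list of postulates, speaking only of beliefs and their revisions, that holds
exactly of the operators the method produces. Lehmann, Magidor and Schlechta
\cite{LMS01} pursued this aim for revision by distances. Here the revision of a
theory $T$ by a theory $T'$ keeps those models of $T'$ that are nearest to the
models of $T$. One distance serves for all $T$, and this is what gives the
semantics its hold on iterated revision.

They obtained postulates for symmetric pseudo-distances in all propositional
languages, and for arbitrary pseudo-distances in finite languages. Their paper
closes with the remaining case, infinite languages without symmetry, as an open
problem. They asked for universal conditions in the AGM manner.

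We show that the case cannot be settled by such conditions, nor by far more
liberal ones. Let the language have $\kappa\geq\aleph_0$ variables. Postulates
are defined in Section~\ref{sec:post}; they include all first-order statements
about formulas, models, theories and revision, and many infinitary ones.

\begin{enumerate}
\item No set of at most $2^\kappa$ postulates characterizes the operators based
on a pseudo-distance (Theorem~\ref{thm:main}). In particular, the complete
first-order theory of an operator, in any countable vocabulary, does not
determine whether it is based on a distance (Corollary~\ref{cor:main}).

\item Suppose that $2^\mu\leq2^\kappa$ for all $\mu<2^\kappa$, as holds for
$\kappa=\aleph_0$ under the continuum hypothesis or Martin's axiom. Then the
property of being based on a distance is complete for existential second-order
logic. The quantifier ``there is a distance'' cannot even be traded for
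universal quantifiers over arbitrary relations between theories
(Theorem~\ref{thm:second}).

\item For a countable language, there is an operator that is based on no
distance but acquires one in a forcing extension with exactly the same models
and theories (Proposition~\ref{prop:forcing}).
\end{enumerate}

The formulas, models and theories are held fixed in these results, and only the
operator varies. So the usual compactness and L\"owenheim--Skolem arguments for
non-axiomatizability are not available.

The role of symmetry is easy to describe. A revision of $T$ by $T'$ shows where
a shortest transition ends. If the distance is symmetric, the revision of $T'$
by $T$ shows where it starts. Otherwise the starting point can stay hidden,
although it must exist. To find a distance one has to choose all the hidden
starting points coherently. We show that this can be as hard as finding a
winning strategy in an infinite game.

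\subsubsection{Related work}

The closest earlier results concern the length of the loop condition of
\cite{LMS01}. Schlechta \cite{Sch04} showed, with his hamster wheels, that
distance operators on sets have no characterization by a finite universal
condition built from elementary set operations. Ben-Naim \cite{BN06} extended
this to universal conditions that apply the operator a bounded finite number of
times and are otherwise arbitrary. These results hold for symmetric distances
too, where an infinite list of universal postulates does succeed, and they leave
such lists untouched. Tur\'an and Yaggie \cite{TY14} gave a formal notion of
postulate and used finite model theory to exhibit a class of revisions, defined
by partial orders, with no finite characterization. We follow these authors in
treating characterizability as a question of definability, and Ben-Naim in
admitting arbitrary auxiliary relations.

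The paper \cite{LMS01} also reports a personal communication of Areces and
Becher: a representation result for the infinite non-symmetric case, with partly
existential conditions on complete theories. We have not seen these conditions.
By Theorem~\ref{thm:main}, any such result must either go beyond postulates in
our sense or concern a different setting, for instance one with formulas as
right arguments or with restricted distance values.

Several of our tools are borrowed. The Kleene--Brouwer order and the diagonal
argument for non-Borelness are classical \cite{Kec95}. The description of Borel
sets by games goes back to Blackwell \cite{Bla81}; for uncountable cardinals, and
for the description of analytic sets by trees, see \cite{MV93,FHK14}.
Lemma~\ref{lem:codes} is a version of these facts. Our ``demands'' are an
infinite form of the AND/OR precedence constraints of scheduling theory
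\cite{MSS04}. The new step is the translation of games into revision operators,
Proposition~\ref{prop:games}.

\subsubsection{Structure of this paper}

Sections~\ref{sec:rev} and~\ref{sec:post} fix the semantics and the notion of
postulate. Section~\ref{sec:alg} deals with operators on sets. It translates
games into operators in three steps and deduces lower bounds on the complexity
of representability. Section~\ref{sec:log} draws the consequences for
postulates. We work in ZFC.

\subsection{Revision based on pseudo-distances}\label{sec:rev}

Fix a classical propositional language with $\kappa\geq\aleph_0$ variables and
put $\lambda=2^\kappa$. Note that $\lambda^\kappa=\lambda$. The set of models is
$U=\{0,1\}^\kappa$, with the product topology. A theory is a set of formulas,
$M(T)$ is the set of models of $T$, and $Th(X)$ is the set of formulas true
throughout $X\subseteq U$. The sets $M(T)$ are exactly the closed sets, and
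$M(Th(X))$ is the closure $\overline X$. Let $\Y$ be the family of non-empty
closed sets; it has $\lambda$ members.

A \emph{revision operator} $*$ assigns to consistent theories $T,T'$ a
consistent, deductively closed theory $T*T'$ that depends only on $M(T)$ and
$M(T')$. These are conditions $(*0)$ and $(*1)$ of \cite{LMS01}. The equation
\[ M(T)\mid M(T')=M(T*T') \]
identifies revision operators with functions ${\mid}:\Y\times\Y\to\Y$. We call
these functions \emph{operators}, and write $\Op$ for the set of them.

\begin{definition}[\cite{LMS01}]
A \emph{pseudo-distance} is a function $d:U\times U\to Z$ into a totally ordered
set. It \emph{respects identity} if $Z$ has a least element $0$, and $d(a,b)=0$
exactly when $a=b$. For $A,B\subseteq U$ put
\[ A\mid_d B=\{b\in B:\exists a\in A\ \forall a'\in A\ \forall b'\in B\ \
d(a,b)\leq d(a',b')\}. \]
\end{definition}

\begin{definition}\label{def:rep}
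An operator is \emph{representable} if there is a pseudo-distance $d$ with
$A\mid B=\overline{A\mid_dB}$ for all $A,B\in\Y$; equivalently,
$T*T'=Th(M(T)\mid_dM(T'))$. It is \emph{strongly representable} if there is an
identity-respecting $d$ with $A\mid B=A\mid_dB$ for all $A,B\in\Y$.
\end{definition}

The first notion is Definition~1.7 of \cite{LMS01}. The second adds, in their
terms, that $d$ respects identity and preserves consistency and definability.
Strongly representable operators satisfy the AGM postulates $(*0)$--$(*4)$ of
\cite{LMS01}. Our lower bounds apply to every class between the two.

\subsection{Postulates}\label{sec:post}

Let $\mathcal D$ be the set of all formulas, models and theories. It has size
$\lambda$. We regard $*$ as a binary function on $\mathcal D$, with a fixed
default value when an argument is not a consistent theory. A \emph{background}
is any collection of constants, finitary relations and finitary functions on
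$\mathcal D$, chosen independently of $*$. It may contain membership,
entailment, disjunction of theories, names for all theories, a well-ordering of
the models, and so on.

\begin{definition}
A \emph{postulate} is a sentence of the logic $L_{\lambda^+,\kappa^+}$ over $*$
and a background. That is, it is built from atomic formulas by negation, by
conjunctions and disjunctions of at most $\lambda$ formulas, and by universal or
existential quantification of at most $\kappa$ variables at a time. Variables
range over $\mathcal D$. A postulate is \emph{short} if its conjunctions and
disjunctions have at most $\kappa$ members.

A \emph{universal second-order postulate} has the form
$\forall(R_j)_{j\in J}\,\psi$, where $|J|\leq\lambda$, the $R_j$ range over
finitary relations on $\mathcal D$, and $\psi$ is a postulate that may also
mention the $R_j$. \emph{Existential second-order postulates} are defined dually.
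\end{definition}

The AGM postulates, and the conditions on $*$ in the representation theorems of
\cite{LMS01}, are short postulates. So is the existence of a model witnessing a
given revision, and so is the well-foundedness of a first-order definable
relation between tuples of theories.

\begin{definition}
A set of sentences \emph{characterizes distance-based revision} if every
strongly representable operator satisfies it and every operator that satisfies
it is representable.
\end{definition}

This asks for soundness only for the smaller class, and for completeness only
with respect to the larger one.

\section{The algebraic results}\label{sec:alg}

\subsection{Introduction}

We measure complexity by Borel sets in which unions of size $\lambda$ are
allowed. All index sets $I,J$ below have size at most $\lambda$.

\begin{definition}
The \emph{Borel} subsets of the power set $\mathcal P(I)$ form the least family
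that contains the sets $\{Y:i\in Y\}$, $i\in I$, and is closed under complements
and unions of at most $\lambda$ sets. A set $\mathfrak A\subseteq\mathcal P(I)$
is \emph{analytic} if
\[ \mathfrak A=\{Y\subseteq I:\exists V\subseteq J\ \ Y\cup V\in\mathfrak B\} \]
for some $J$ disjoint from $I$ and some Borel
$\mathfrak B\subseteq\mathcal P(I\cup J)$. A map
$h:\mathcal P(I)\to\mathcal P(J)$ is \emph{Borel} if $\{Y:j\in h(Y)\}$ is Borel
for each $j\in J$.
\end{definition}

Preimages of Borel sets under Borel maps are Borel, by induction on the set.
Hence Borel maps compose, and preimages of analytic sets are analytic. We
identify an operator with its graph, so that $\Op$ is a Borel subset of
$\mathcal P(\Y^3)$.

\begin{definition}
A \emph{game} is a pair $(\theta,H)$, where $\theta$ is a limit ordinal,
$0\in H\subseteq\theta$, and there are at most $\lambda$ binary sequences of
length less than $\theta$. These sequences are the \emph{nodes}. The non-empty
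nodes are the \emph{positions}, and they form the set $\Pos$.

A \emph{strategy} is a function $\sigma$ from nodes to $\{0,1\}$. A node $w$
\emph{follows} $\sigma$ if $w(\xi)=\sigma(w\rest\xi)$ for every $\xi\in H$ below
the length of $w$. A set $W\subseteq\Pos$ is \emph{avoidable} if there is a
strategy that no member of $W$ follows.
\end{definition}

Thus one player chooses the bits at the places in $H$, an opponent chooses the
others, and the first player tries to stay out of $W$. The following is our main
technical result.

\begin{proposition}\label{prop:games}
For every game there is a Borel map $W\mapsto{\mid^W}$ from $\mathcal P(\Pos)$
to $\Op$ such that:

(a) if $W$ is avoidable, then $\mid^W$ is strongly representable;

(b) if $\mid^W$ is representable, then $W$ is avoidable.
\end{proposition}

The proof occupies Sections~\ref{sec:demands}--\ref{sec:ops}. It uses two
elementary constructions of total orders.

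First, take a set of finite or transfinite sequences and, for every sequence
$s$, a total order $\sqsubset_s$ on the possible next entries. The
\emph{Kleene--Brouwer order} puts $s'<s$ if $s'$ properly extends $s$, or if the
two first differ at $\xi$ and $s'(\xi)\sqsubset_{s\rest\xi}s(\xi)$. It is a total
order, being the lexicographic order once every sequence is given an end marker
greater than all entries.

Second, total orders can be amalgamated.

\begin{fact}\label{fact:amalg}
Let $P_0$ and the sets $N_j$, $j\in J$, be pairwise disjoint. Total orders on the
sets $P_0\cup N_j$ that agree on $P_0$ have a common total extension.
\end{fact}

\begin{proof}
Each point of $N_j$ determines a cut of $P_0$; place it there. Order the points
placed in the same cut first by $j$, using any total order on $J$, and then by
the order of $N_j$.
\end{proof}

To insert new points \emph{just below} $t$ means to put them below $t$ and above
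all old points smaller than $t$. \emph{Just above} is understood dually.

\subsection{From games to demands}\label{sec:demands}

\begin{definition}
A \emph{demand} on a set $P_0$ is a pair $(t,F)$ with $t\in P_0$ and
$\emptyset\neq F\subseteq P_0$. A total order \emph{meets} it if $x<t$ for some
$x\in F$. A set of demands is \emph{satisfiable} if one total order on $P_0$
meets all of them. A demand is \emph{small} if $|F|\leq\mu$ for some infinite
regular cardinal $\mu\leq\kappa$.
\end{definition}

For a binary sequence $w$ and $\xi$ below its length, put
$w^\xi=(w\rest\xi)\cat(1-w(\xi))$. This is the sequence that leaves $w$ at $\xi$
and then stops. Given a game, consider the following demands on its set of nodes.
The \emph{permanent} demands are the pairs $(s,\{s'\})$ where $s'$ properly
extends $s$. For each position $w$ there is also the demand
\[ D_w=\bigl(w,\ \{w^\xi:\xi\in H,\ \xi<\mathrm{length}(w)\}\bigr). \]

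\begin{lemma}\label{lem:game}
A set $W\subseteq\Pos$ is avoidable iff the permanent demands together with the
$D_w$, $w\in W$, are satisfiable.
\end{lemma}

\begin{proof}
Suppose that no member of $W$ follows $\sigma$. Take the Kleene--Brouwer order in
which $\sigma(s)$ is the smaller entry after $s$. It meets the permanent demands.
If $w\in W$, then $w(\xi)\neq\sigma(w\rest\xi)$ for some $\xi\in H$, and so
$w^\xi<w$.

Conversely, let $<$ meet the demands. Let $\sigma(s)$ be the bit $e$ with
$s\cat e<s\cat(1-e)$. If $w$ follows $\sigma$, then
$w\leq w\rest(\xi+1)<w^\xi$ for all $\xi\in H$ below the length of $w$. So $<$
does not meet $D_w$, and $w\notin W$.
\end{proof}

\begin{lemma}\label{lem:small}
Let $(D_j)_{j\in J}$ be demands on $P_0$, with $|P_0|,|J|\leq\lambda$. There are
a set $P_1\supseteq P_0$ of size at most $\lambda$, and sets $\Delta_j$ of at
most $\lambda$ small demands on $P_1$, with the following property. For every
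$J'\subseteq J$, the set $\{D_j:j\in J'\}$ is satisfiable iff
$\bigcup_{j\in J'}\Delta_j$ is.
\end{lemma}

\begin{proof}
We make two rounds of replacements. In each, a demand $D$ is replaced by at most
$\lambda$ demands involving at most $\lambda$ new points of its own, in such a
way that:

(i) an order that meets the new demands meets $D$;

(ii) an order on the old points that meets $D$ extends to one that meets the new
demands.

By Fact~\ref{fact:amalg}, such a round preserves satisfiability and
unsatisfiability of every subfamily. The new points of demands outside the
subfamily can be placed anywhere.

\emph{First round.} Write $D=(t,\{x_f:f\in\{0,1\}^\kappa\})$, with repetitions if
necessary. Add a point $t_s$ for each non-empty binary sequence $s$ of length at
most $\kappa$, and put $t_\emptyset=t$. The new demands are $(t_s,\{t_{s'}\})$
whenever $s'$ properly extends $s$, and
\[ \bigl(t_f,\ \{x_f\}\cup\{t_{f^\xi}:\xi<\kappa\}\bigr)
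\qquad(f\in\{0,1\}^\kappa). \]
For (i), define $f$ by recursion, always choosing the smaller of
$t_{s\cat0}$ and $t_{s\cat1}$. Then $t_f<t_{f^\xi}$ for all $\xi$, so the demand
at $t_f$ gives $x_f<t_f<t$.

For (ii), suppose $x_g<t$. Insert the new points just below $t$, in the
Kleene--Brouwer order in which $g(\xi)$ is the smaller entry at place $\xi$. Then
$x_g<t_g$. If $f\neq g$ and $f(\xi)\neq g(\xi)$, then $t_{f^\xi}<t_f$. So all new
demands are met.

Now every demand $(t,F)$ has $|F|\leq\kappa$. It is small unless $\kappa$ is
singular and $|F|=\kappa$.

\emph{Second round.} In that case partition $F$ into non-empty sets $F_\xi$,
$\xi<\mathrm{cf}\,\kappa$, each of size less than $\kappa$. Add points $t_\xi$,
and replace $(t,F)$ by the small demands
$(t,\{t_\xi:\xi<\mathrm{cf}\,\kappa\})$ and $(t_\xi,F_\xi)$. Property (i) is
transitivity. For (ii), choose $x_\xi\in F_\xi$ so that at least one of them is
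below $t$, and insert each $t_\xi$ just above $x_\xi$.
\end{proof}

\subsection{From demands to tests}\label{sec:tests}

A demand is a disjunction. What a revision operator can readily require of a
distance is a fixed inequality, or the existence of a minimum on a closed set.
We now obtain disjunctions from these two kinds of requirement.

\begin{definition}
A \emph{test} on a set $P$ is a function $\varphi:\mu+1\to P$, where $\mu$ is an
infinite cardinal, $\mu\leq\kappa$, and the ordinal $\mu+1$ carries its order
topology. A total order on $P$ \emph{passes} the test if $\varphi[C]$ has a least
element for every non-empty closed $C\subseteq\mu+1$. Given a strict partial
order $\prec$ on $P$, a set of tests is \emph{solvable} if some total order
extending $\prec$ passes all of them.
\end{definition}

We use Solovay's theorem that an uncountable regular cardinal $\mu$ can be
partitioned into $\mu$ stationary sets \cite[Theorem~8.10]{Jec03}.

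\begin{lemma}\label{lem:colour}
Let $\mu$ be an infinite regular cardinal. There are a colouring
$\tau:\mu\to\mu$ and total orders $\sqsubset_k$ on $\mu$, for $k<\mu$, such that:

(a) every non-empty closed subset of the space $\mu$ has a $\sqsubset_k$-least
element;

(b) if $\tau(p)\neq k$, then $p+1\sqsubset_kp$.
\end{lemma}

\begin{proof}
For $\mu=\omega$, let $\tau$ take every value infinitely often. Cut $\omega$
after each $p$ of colour $k$. Reverse each of the resulting finite intervals,
keeping the intervals in their natural order. This order has type $\omega$ and
satisfies (b).

For $\mu>\omega$, let every colour class be stationary. The order $\sqsubset_k$
begins with the points of colour $k$ in their natural order, and continues with
all other points in reverse order. Then (b) holds. Let $C$ be closed and
non-empty. If $C$ has points of colour $k$, the first of them is
$\sqsubset_k$-least. Otherwise $C$ is bounded, by stationarity. It then has a
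greatest ordinal, which is $\sqsubset_k$-least.
\end{proof}

The idea of the next proof is to hang a tree below $t$. Every solution produces
a descending sequence in this tree, but we are free to choose its colour. A
descending sequence of colour $i$ will be tolerated only if the $i$-th member of
$F$ lies below it.

\begin{lemma}\label{lem:tests}
Let $(D_j)_{j\in J}$ be small demands on $P_1$, with $|P_1|,|J|\leq\lambda$.
There are a strict partial order $(P,\prec)$ of size at most $\lambda$, and sets
$\Phi_j$ of at most $\lambda$ tests on $P$, with the following property. For
every $J'\subseteq J$, the set $\{D_j:j\in J'\}$ is satisfiable iff
$\bigcup_{j\in J'}\Phi_j$ is solvable.
\end{lemma}

\begin{proof}
Write $D_j=(t,\{x_i:i<\mu\})$ with $\mu\leq\kappa$ infinite and regular,
repetitions allowed. Take $\tau$ and the $\sqsubset_k$ from
Lemma~\ref{lem:colour}. Add a point $t_s$ for each non-empty finite sequence $s$
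of ordinals below $\mu$, and put $t_\emptyset=t$. Different $j$ receive disjoint
sets of new points. Let $P$ consist of $P_1$ and all new points. Within each
tree put $t_{s'}\prec t_s$ if $s'$ properly extends $s$. There are no other
relations, and $\prec$ is a strict partial order.

A \emph{comb} is a sequence $(s_n,p_n)_{n<\omega}$ in which $p_n<\mu$ and
$s_n\cat p_n$ is an initial segment of $s_{n+1}$, possibly all of it. Its
\emph{teeth} are the points
\[ y_n=t_{s_n\cat(p_n+1)}, \]
and its \emph{colours} are the ordinals $\tau(p_n)$. Every infinite subsequence
of a comb is a comb. The set $\Phi_j$ consists of the following tests.

\begin{itemize}
\item[(T1)] For each $s$, the test on $\mu+1$ with $\varphi(p)=t_{s\cat p}$ for
$p<\mu$, and $\varphi(\mu)=t_s$.
\item[(T2)] For each comb of constant colour $i$, the test on $\omega+1$ with
$\varphi(n)=y_n$ and $\varphi(\omega)=x_i$.
\item[(T3)] For each comb with pairwise distinct colours, the test on $\omega+1$
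with $\varphi(n)=y_n$ and $\varphi(\omega)=t$.
\end{itemize}

There are at most $\mu^{\aleph_0}\leq\lambda$ of these.

Suppose first that $<$ extends $\prec$ and passes $\Phi_j$. We show that it meets
$D_j$. By (T1), each $t_s$ has a least child $t_{s\cat p}$, since $t_s$ itself is
above its children. Put $s_0=\emptyset$, let $t_{s_n\cat p_n}$ be the least child
of $t_{s_n}$, and put $s_{n+1}=s_n\cat p_n$. This defines a comb, and
\[ y_{n+1}<t_{s_{n+1}}<y_n<t\qquad\text{for all }n. \]
Pass to an infinite subsequence whose colours are constant or pairwise distinct,
and let $\varphi$ be its test. The range of $\varphi$ has a least element. This
is not a tooth, because the teeth descend. So it is $\varphi(\omega)$, and
$\varphi(\omega)<t$. The test is therefore of type (T2), and $x_i<t$ for its
colour $i$.

Suppose now that a total order on $P_1$ meets $D_j$ for all $j\in J'$. For each
$j\in J'$ choose $k$ with $x_k<t$; for $j\notin J'$ take $k=0$. Insert the new
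points of $D_j$ just below $t$, in the Kleene--Brouwer order that uses
$\sqsubset_k$ after every sequence. Amalgamate by Fact~\ref{fact:amalg}. The
result extends $\prec$. We check the tests in $\Phi_j$ for $j\in J'$.

Consider (T1) and a non-empty closed $C\subseteq\mu+1$. If $C=\{\mu\}$, there is
nothing to prove. Otherwise $C\cap\mu$ has a $\sqsubset_k$-least element $p$, and
$t_{s\cat p}$ is least in $\varphi[C]$.

Consider a comb. If $\tau(p_n)\neq k$, then $p_n+1\sqsubset_kp_n$. All later
teeth have indices extending $s_n\cat p_n$, so $y_n<y_m$ for all $m>n$. Hence, if
the colour $k$ occurs at most once in the comb, the range of its test consists
of an increasing sequence and at most two further points. The range is then
well-ordered, and the test is passed. This covers (T3), and (T2) for $i\neq k$.

There remains (T2) for $i=k$. Here $\varphi(\omega)=x_k$ is below all the teeth.
A closed subset of $\omega+1$ is finite or contains $\omega$, so this test is
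passed as well.
\end{proof}

\subsection{From tests to operators}\label{sec:ops}

We now build an operator that displays the partial order $\prec$ and requires the
tests to be passed, without showing where their minima lie.

\begin{lemma}\label{lem:ops}
Let $(P,\prec)$ be a non-empty strict partial order and $(\varphi_z)_{z\in E}$ a
family of tests on $P$, with $|P|,|E|\leq\lambda$. There is a Borel map
$S\mapsto{\mid^S}$ from $\mathcal P(E)$ to $\Op$ such that:

(a) if $\{\varphi_z:z\in S\}$ is solvable, then $\mid^S$ is strongly
representable;

(b) if $\mid^S$ is representable, then $\{\varphi_z:z\in S\}$ is solvable.
\end{lemma}

\begin{proof}
\emph{The space.} Let $Q$ be a copy of $\{0,1\}^\kappa$, and regard $E$ as a
subset of $Q$. For $\mu\leq\kappa$, the compact space $\mu+1$ embeds in $Q$: send
$\alpha$ to the characteristic function of $\{\xi:\xi<\alpha\}$. As $Q$ is
homeomorphic to $Q\times Q$, it contains $\lambda$ disjoint closed copies of
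itself. We may therefore identify the domains of the $\varphi_z$ with pairwise
disjoint closed sets $X_z\subseteq Q$, leaving $\lambda$ points unused. Fix a
surjection $\pi:Q\to P$ that extends all the $\varphi_z$. Call $x,y\in Q$
\emph{linked} if $\pi(x)$ and $\pi(y)$ are equal or $\prec$-comparable.

The space $U$ splits into three clopen copies of itself. We identify it with the
disjoint sum of $Q$, $Q\times Q$ and $Q$, and write the points of the three parts
as $x$, $[x,y]$ and $[z]$. Points of the third part are \emph{test points}. Fix a
well-ordering $\lhd$ of $U$. None of these choices depends on $S$.

For $b\in U$ define a subset $N(b)$ of the first part by $N(x)=\emptyset$ and
\[
N([x,y])=\begin{cases}\{x,y\}&\text{if $x,y$ are linked,}\\
\emptyset&\text{otherwise,}\end{cases}
\qquad
N([z])=\begin{cases}X_z&\text{if }z\in S,\\ \emptyset&\text{otherwise.}\end{cases}
\]
For $a$ in the first part define the closed set
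\[ O(a)=\{[a,y]:y\in Q\}\cup\{[z]:z\in Q\}. \]

\emph{The operator.} For $A,B\in\Y$, the first applicable clause defines
$A\mid^SB$.
\begin{enumerate}
\item[(1)] If $A\cap B\neq\emptyset$, the value is $A\cap B$.
\item[(2)] If some $b\in B$ has $A\not\subseteq N(b)$, the value is $\{b\}$ for
the $\lhd$-first such $b$.
\item[(3)] If $B$ consists of test points, the value is $B$.
\item[(4)] In the remaining case $B$ contains a point $[x,y]$ with
$A\subseteq N([x,y])$. So $A$ has at most two elements, and $\pi[A]$ is a
$\prec$-chain. Put $A_0=\{a\in A:B\cap O(a)\neq\emptyset\}$. If $A_0=\emptyset$,
the value is $B$. Otherwise let $A_1$ be the set of those $a\in A_0$ for which
$\pi(a)$ is least in $\pi[A_0]$. The value is $B\cap\bigcup_{a\in A_1}O(a)$.
\end{enumerate}
In all cases the value is non-empty and closed.

To see that the map is Borel, fix $A$ and $B$. In case (1) the value does not
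depend on $S$. Otherwise, for $b\in B$, let $G_b$ be the set of those $S$ for
which $A\not\subseteq N(b)$. It is empty, or all of $\mathcal P(E)$, or of the
form $\{S:z\notin S\}$. The sets
\[ G_b\setminus\bigcup\{G_{b'}:b'\in B,\ b'\lhd b\}\quad(b\in B)
\qquad\text{and}\qquad \mathcal P(E)\setminus\bigcup_{b\in B}G_b \]
are at most $\lambda$ Borel sets covering $\mathcal P(E)$, and $A\mid^SB$ is
constant on each. So $\{S:A\mid^SB=C\}$ is Borel for every $C\in\Y$.

\emph{Proof of (a).} Let $<$ be a total order on $P$ that extends $\prec$ and
passes $\varphi_z$ for $z\in S$. Let $Z$ be the ordered sum
\[ \{0\}+(U,\lhd)+(P,<)+\{\infty\}, \]
and put
\[
d(a,b)=\begin{cases}
0&\text{if }a=b,\\
b&\text{if }a\neq b\text{ and }a\notin N(b),\\
\pi(a)&\text{if }a\in N(b)\text{ and }b\in O(a),\\
\infty&\text{if }a\in N(b)\text{ and }b\notin O(a).
\end{cases}
\]
The cases are exclusive, since $b\notin N(b)$. Clearly $d$ respects identity. We
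compute $A\mid_dB$ in each of the four clauses.

In (1), the least value on $A\times B$ is $0$, and we get $A\cap B$. In (2), the
least value is the $\lhd$-first $b\in B$ with $A\not\subseteq N(b)$, and it is
taken only at pairs with second coordinate $b$.

In (3), $A$ is a closed subset of $X_z$ for some $z\in S$, and $d(a,b)=\pi(a)$
throughout $A\times B$. A least value exists because $<$ passes $\varphi_z$. It
is attained for every $b\in B$.

In (4), $d(a,b)$ is $\pi(a)$ if $b\in O(a)$, and $\infty$ otherwise. If
$A_0=\emptyset$, all values are $\infty$ and we get $B$. If not, the least value
is attained exactly at the pairs with $a\in A_1$ and $b\in B\cap O(a)$.

Thus $A\mid_dB=A\mid^SB$ in every case.

\emph{Proof of (b).} Let $d$ be any pseudo-distance with
$A\mid^SB=\overline{A\mid_dB}$ for all $A,B\in\Y$. Finite sets are closed, so
$A\mid^SB=A\mid_dB$ whenever $B$ is finite. Put $v(x)=d(x,[x,x])$ for $x\in Q$.

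If $x\in N(b)$, then $\{x\}\mid^S\{[x,x],b\}$ is given by clause (4). It contains
$[x,x]$, and it contains $b$ iff $b\in O(x)$. Hence, for $x\in N(b)$,
\begin{equation}\label{eq:row}
d(x,b)=v(x)\ \text{ if }b\in O(x),\qquad
d(x,b)>v(x)\ \text{ if }b\notin O(x).\tag{$\dagger$}
\end{equation}

Let $x\neq y$ be linked, and take $A=\{x,y\}$ and $B=\{[x,y],[y,x]\}$. By
\eqref{eq:row}, the four distances satisfy
\[ d(x,[x,y])=v(x)<d(x,[y,x]),\qquad d(y,[y,x])=v(y)<d(y,[x,y]). \]
So $[x,y]\in A\mid_dB$ iff $v(x)\leq v(y)$. By clause (4),
$[x,y]\in A\mid^SB$ iff $\pi(x)\preceq\pi(y)$. The same holds with $x$ and $y$
exchanged. Therefore $\pi(x)=\pi(y)$ implies $v(x)=v(y)$, and
$\pi(x)\prec\pi(y)$ implies $v(x)<v(y)$.

We may thus define a function $u$ on $P$ by $u(\pi(x))=v(x)$. Order $P$ by the
value of $u$, and break ties by a fixed well-ordering of $P$. This total order
extends $\prec$.

Let $z\in S$, and let $C\subseteq X_z$ be non-empty and closed. Then $C\in\Y$, so
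$C\mid_d\{[z]\}$ is not empty. By \eqref{eq:row}, $d(x,[z])=u(\pi(x))$ for
$x\in C$. So $u$ attains a minimum on $\pi[C]=\varphi_z[C]$. Among the points
where it does, the first in the well-ordering is the least element of
$\varphi_z[C]$. Hence $\varphi_z$ is passed.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:games}]
Start with the permanent demands and all the $D_w$, $w\in\Pos$. Apply
Lemma~\ref{lem:small}, and then apply Lemma~\ref{lem:tests} to all the resulting
small demands. Index the tests obtained by a set $E$, in such a way that each
index stems from exactly one of the original demands. Then $|E|\leq\lambda$.

Let $S(W)$ consist of the indices that stem from a permanent demand or from some
$D_w$ with $w\in W$. The map $W\mapsto S(W)$ is Borel. By
Lemmas~\ref{lem:game}, \ref{lem:small} and~\ref{lem:tests}, $W$ is avoidable iff
the tests with index in $S(W)$ are solvable. Let $\mid^W$ be the operator
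$\mid^{S(W)}$ of Lemma~\ref{lem:ops}.
\end{proof}

\subsection{The complexity of representability}

We use two games. In the \emph{alternating game}, $\theta$ is the ordinal product
$\kappa\cdot\omega$. It consists of blocks of length $\kappa$, numbered
$0,1,2,\ldots$, and $H$ is the union of the even blocks. The players thus take
turns choosing elements of $\{0,1\}^\kappa$.

In the \emph{solitaire game} of length $\theta$ we take $H=\theta$. A set $W$ is
then avoidable iff some $f\in\{0,1\}^\theta$ has no initial segment in $W$. The
length $\theta=\lambda$ is allowed when $2^{<\lambda}=\lambda$, that is, when
$2^\mu\leq\lambda$ for all $\mu<\lambda$.

\begin{definition}
Fix a game and a non-empty index set $I$. A \emph{literal} is a condition
``$i\in Y$'' or ``$i\notin Y$'' on sets $Y\subseteq I$. Let $\Lit$ be the set of
literals. A \emph{code} is a set $c\subseteq\Pos\times\Lit$. Put
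\[ W(c,Y)=\{w:(w,\ell)\in c\text{ for some literal $\ell$ that is false of }Y\}.\]
We call $c$ a code \emph{for} the set
$\{Y\subseteq I:W(c,Y)\text{ is avoidable}\}$.
\end{definition}

\begin{lemma}\label{lem:codes}
(a) In the alternating game, every Borel set has a code.

(b) If $2^{<\lambda}=\lambda$, then in the solitaire game of length $\lambda$
every analytic set has a code.
\end{lemma}

\begin{proof}
(a) The Borel sets are generated from the sets defined by literals by non-empty
unions and intersections of size at most $\lambda$. A literal $\ell$ has the code
$\Pos\times\{\ell\}$, because $\emptyset$ is avoidable and $\Pos$ is not.

Suppose that $c_{a,b}$ is a code for $\mathfrak B_{a,b}$, for all
$a,b\in\{0,1\}^\kappa$. Put
\[ c=\{(a\cat b\cat w,\ell):a,b\in\{0,1\}^\kappa,\ (w,\ell)\in c_{a,b}\}. \]
After two blocks the game repeats itself. So a strategy determines a first block
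$a$ and, for each second block $b$, a strategy for the rest; and all such choices
come from a strategy. Hence $W(c,Y)$ is avoidable iff there is an $a$ such that
$W(c_{a,b},Y)$ is avoidable for all $b$. Thus $c$ is a code for
$\bigcup_a\bigcap_b\mathfrak B_{a,b}$. Unions and intersections of at most
$\lambda$ sets are special cases.

(b) Let $\mathfrak A=\{Y:\exists V\subseteq J\ \ Y\cup V\in\mathfrak B\}$, and let
$c$ be a code for the Borel set $\mathfrak B$ in the alternating game. Then
$Y\in\mathfrak A$ iff there are a set $V\subseteq J$ and a strategy $\sigma$ for
that game such that
\begin{equation}\label{eq:wit}
\text{for all $(w,\ell)\in c$: if $w$ follows $\sigma$, then $\ell$ is true of
$Y\cup V$.}\tag{$\ddagger$}
\end{equation}
Assign distinct ordinals below $\lambda$ to the elements of $J$ and the nodes of
the alternating game. Every $f\in\{0,1\}^\lambda$ then describes a pair
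$(V,\sigma)$, and every pair is described.

Fix $(w,\ell)\in c$. At most $\kappa$ coordinates of $f$ decide whether $w$
follows $\sigma$ and, if $\ell$ concerns an element of $J$, whether $\ell$ is
true. By K\"onig's theorem $\mathrm{cf}\,\lambda>\kappa$, so these coordinates
lie below some $\gamma$ with $0<\gamma<\lambda$. Consider each
$r\in\{0,1\}^\gamma$ according to which $w$ follows $\sigma$. If $\ell$ concerns
an element of $I$, put $(r,\ell)$ into a new code $c'$. If $\ell$ concerns an
element of $J$ and is false according to $r$, put $(r,\ell_0)$ and $(r,\ell_1)$
into $c'$, where $\ell_0,\ell_1$ are contradictory literals over $I$.

Do this for all $(w,\ell)\in c$. Then $f$ has no initial segment in $W(c',Y)$ iff
the pair it describes satisfies \eqref{eq:wit}. So $c'$ is a code for
$\mathfrak A$.
\end{proof}

\begin{proposition}\label{prop:hard}
Let $\mathfrak X\subseteq\Op$ contain all strongly representable operators and
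only representable ones.

(a) $\mathfrak X$ is not Borel.

(b) If $2^{<\lambda}=\lambda$, then every analytic set is the preimage of
$\mathfrak X$ under a Borel map into $\Op$, and $\Op\setminus\mathfrak X$ is not
analytic.
\end{proposition}

\begin{proof}
Use the alternating game for (a), and the solitaire game of length $\lambda$ for
(b). By Proposition~\ref{prop:games}, $W$ is avoidable iff
${\mid^W}\in\mathfrak X$. For a fixed code $c$ the map $Y\mapsto W(c,Y)$ is
Borel. With Lemma~\ref{lem:codes}(b), this gives the first claim of (b).

Now take $|I|=\lambda$ and fix a bijection $e:\Pos\times\Lit\to I$. Each
$Y\subseteq I$ gives a code $c_Y=e^{-1}[Y]$, and every code arises in this way.
The map $Y\mapsto W(c_Y,Y)$ is Borel, since $w\in W(c_Y,Y)$ iff, for some $\ell$,
we have $e(w,\ell)\in Y$ and $\ell$ is false of $Y$. Hence
\[ \mathfrak D=\{Y:W(c_Y,Y)\text{ is not avoidable}\} \]
is the preimage of $\Op\setminus\mathfrak X$ under a Borel map.

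The set $\mathfrak D$ has no code. Indeed, if $c_Y$ were one, we would have
$Y\in\mathfrak D$ iff $W(c_Y,Y)$ is avoidable, that is, iff
$Y\notin\mathfrak D$. By Lemma~\ref{lem:codes}, $\mathfrak D$ is not Borel in
case (a), and not analytic in case (b). The same is then true of
$\Op\setminus\mathfrak X$. As $\Op$ is Borel, both claims follow.
\end{proof}

\section{The logical results}\label{sec:log}

\subsection{Introduction}

One observation connects Section~\ref{sec:alg} with postulates.

\begin{lemma}\label{lem:post}
The operators satisfying a postulate form a Borel set. The operators satisfying
an existential second-order postulate form an analytic set.
\end{lemma}

\begin{proof}
For $e,e',e''\in\mathcal D$, the set of operators with $e*e'=e''$ is empty, or
all of $\Op$, or of the form $\{{\mid}\in\Op:A\mid B=C\}$. So it is Borel.

Assign values in $\mathcal D$ to the variables. By induction on terms, the
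operators for which a given term takes a given value form a Borel set: one takes
a union over the $\lambda$ possible tuples of values of the immediate subterms.
The same argument handles atomic formulas. Negation, conjunction and disjunction
become complement, intersection and union. A block of at most $\kappa$
quantifiers becomes a union or intersection over at most
$\lambda^\kappa=\lambda$ assignments. This proves the first claim, by induction
on formulas.

Interpretations of at most $\lambda$ relation variables are described by the
subsets of the set of pairs (variable, tuple from $\mathcal D$), which has size
at most $\lambda$. The same induction shows that the pairs of an operator and an
interpretation that satisfy a postulate form a Borel set. Its projection is
analytic.
\end{proof}

\subsection{The first-order and infinitary case}

\begin{theorem}\label{thm:main}
Let the language have $\kappa\geq\aleph_0$ variables. No set of at most
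$2^\kappa$ postulates, over any background, characterizes distance-based
revision.
\end{theorem}

\begin{proof}
The operators satisfying such a set form a Borel set, by Lemma~\ref{lem:post}.
Apply Proposition~\ref{prop:hard}(a).
\end{proof}

Some bound on the number of postulates is needed. With names for all theories,
one postulate can exclude exactly one given operator, so $2^\lambda$ postulates
define any class at all. The bound is automatic for short postulates over a
background of size at most $\lambda$, since there are at most
$\lambda^\kappa=\lambda$ of them, up to renaming variables.

\begin{corollary}\label{cor:main}
(a) For every background of size at most $2^\kappa$, there is a non-representable
operator that satisfies every short postulate true of all strongly representable
operators.

(b) For every background of size at most $\kappa$, there are two operators
satisfying the same first-order sentences, of which one is strongly representable
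and the other is not representable.

(c) No set of sentences of $L_{\infty,\infty}$ characterizes distance-based
revision in all propositional languages, however its background symbols are
interpreted in each language.
\end{corollary}

\begin{proof}
(a) Otherwise these at most $\lambda$ postulates would contradict
Theorem~\ref{thm:main}.

(b) There are at most $\kappa$ first-order sentences, and hence at most $\lambda$
complete first-order theories of strongly representable operators. The
disjunction of the conjunctions of these theories is a postulate, true of all
strongly representable operators. By Theorem~\ref{thm:main}, some
non-representable operator satisfies it.

(c) Take $\kappa$ at least as large as the set and as each of its sentences, and
apply Theorem~\ref{thm:main}.
\end{proof}

If the background contains the usual logical notions and names for all theories,
the operator in (a) satisfies the AGM postulates. Moreover, on any $\kappa$ pairs
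of theories it agrees with some strongly representable operator. For otherwise
the negation of the list of its values on these pairs would be one of the short
postulates in (a).

By contrast, Proposition~3.1 of \cite{LMS01} characterizes the symmetric,
consistency and definability preserving case, in all languages at once, by a
countable list of universal first-order postulates.

\subsection{The second-order case}

A pseudo-distance matters only through the total preorder that it induces on
pairs of models, and this is a four-place relation on $\mathcal D$. So both
notions of Definition~\ref{def:rep} are expressed by existential second-order
postulates. Under an assumption on cardinal arithmetic, this upper bound is exact.

\begin{theorem}\label{thm:second}
Let the language have $\kappa\geq\aleph_0$ variables, and suppose that
$2^\mu\leq2^\kappa$ for all $\mu<2^\kappa$.

(a) The set of representable operators is complete analytic: it is analytic, and
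every analytic set is its preimage under a Borel map. The same holds for the set
of strongly representable operators.

(b) No set of at most $2^\kappa$ universal second-order postulates characterizes
distance-based revision.
\end{theorem}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:post} and Proposition~\ref{prop:hard}(b).
For (b), rename relation variables so that the set becomes a single universal
second-order postulate. The operators violating it form an analytic set, by
Lemma~\ref{lem:post}. Apply Proposition~\ref{prop:hard}(b).
\end{proof}

The assumption holds if $2^\kappa=\kappa^+$. For $\kappa=\aleph_0$ it also follows
from Martin's axiom \cite[Chapter~16]{Jec03}. Part (b) rules out, for example,
loop conditions about transfinite sequences of up to $2^\kappa$ theories. Without
any assumption, it shows that ZFC, if consistent, cannot prove that such a
characterization exists for the countable language.

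Our last result needs no cardinal arithmetic. We use the theorem of Baumgartner,
Harrington and Kleinberg \cite{BHK76}: if $G\subseteq\omega_1$ is stationary,
there is a forcing extension with no new countable sequences of ordinals in which
$G$ contains a closed unbounded subset of $\omega_1$.

\begin{proposition}\label{prop:forcing}
Let the language be countably infinite. There is a non-representable operator
that is strongly representable in a forcing extension with the same models and
the same theories.
\end{proposition}

\begin{proof}
Choose $G\subseteq\omega_1$ such that $G$ and its complement are stationary, and
a surjection $o:\{0,1\}^\omega\to G$. The solitaire game of length $\omega_1$ has
$2^{\aleph_0}$ nodes. A position of limit length splits into blocks of length
$\omega$, and $o$ turns these into a sequence of elements of $G$. Let $W$ consist
of the positions of limit length for which this sequence fails to be strictly
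increasing and continuous. Then $W$ is avoidable iff $G$ contains a closed
unbounded set. It does not, so $\mid^W$ is not representable.

Pass to an extension as in \cite{BHK76}. It has the same $\omega_1$, the same
models and theories, hence the same closed sets, and the same nodes and combs.
The enumerations, colourings, homeomorphisms, surjection $\pi$ and well-ordering
$\lhd$ chosen in Section~\ref{sec:alg} keep the properties required of them. So
the same function $\mid^W$ is an outcome of the construction of
Proposition~\ref{prop:games} in the extension. There $W$ is avoidable, and so
$\mid^W$ is strongly representable.
\end{proof}

\section{Conclusion}

The case left open by Lehmann, Magidor and Schlechta differs in kind from the two
they solved. For revision of theories by theories, symmetry of the distance or
finiteness of the language permits a list of postulates. Once both are dropped,
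no set of at most $2^\kappa$ postulates suffices, whatever their quantifier
structure. When $2^\mu\leq2^\kappa$ for all $\mu<2^\kappa$, the existential
second-order quantifier in the definition of the semantics is exactly what is
needed.

Our construction uses complete theories as right arguments, and distances with
values in arbitrary total orders. Both are part of the framework of
\cite{LMS01}. The results say nothing about revision by single formulas, or about
distances required to be real-valued or ordinal-valued. We also do not know
whether the assumption on cardinal arithmetic in Theorem~\ref{thm:second} can be
removed.

\end{document}
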